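\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\sH}{\mathsf{H}}

\title{Fast Relaxation of the SYK Model and\\ Average-Case Lower Bounds for Hamiltonian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Slote constructed local Hamiltonians in which one parameter is hard to learn without very fast control, even when all other parameters are known. Their instances are finely tuned, which leaves open whether a natural Hamiltonian hides anything.

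We show that the Sachdev--Ye--Kitaev (SYK) model does. Fix an even $q\ge4$, take standard Gaussian $q$-body couplings on $N$ Majorana fermions, and reveal them to the learner together with a random direction in coupling space. For large $N$ and at least $90\%$ of instances, detecting a displacement $\eta\le 1$ in that direction at unit time resolution takes total evolution time between $\Omega(N^{(q-3)/4}/\eta)$ and $O(N^{(q-1)/4}/\eta)$. The lower bound allows arbitrary adaptive control. It is one case of a bound for every set of Pauli terms, whose strength depends on the commutation index of the set.

The same argument proves that the SYK model, normalized to have extensive energy, relaxes in a time independent of $N$. For any initial state chosen independently of the couplings, any fixed subsystem of bounded size becomes nearly maximally mixed, on average over the disorder and over time. The $q$-th power of the two-sided thermal Green's function typically has bounded integral up to time $N^{q/2}$, at any inverse temperature up to $N^{(q-2)/4}$. These results hold at finite $N$ and assume no thermalization hypothesis. They follow from the principle that total influence is at most degree, applied to $e^{-iHt}$ as a function of the couplings.
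\end{abstract}

\tableofcontents

\section{Introduction}

A learner is allowed to run an unknown Hamiltonian for times of its choice, with arbitrary quantum operations in between. Its costs are the number $m$ of such queries and their total duration $T$. The easiest version of this problem has only one unknown: the Hamiltonian is either $H$ or $H+\eta V$, and $H$, $V$ and $\eta$ are all given. With arbitrarily fast control the learner can cancel $H$, so the background is irrelevant.

Chen, Li and Slote~\cite{CLS} discovered that the background matters a great deal when the number of queries is limited. They built a $k$-local $H$ for which this \emph{last parameter} problem needs $n^{\Omega(k)}$ evolution time at constant time resolution. They read this as an all-or-nothing phenomenon, in which learning anything about a dense Hamiltonian has a cost polynomially related to that of learning all of it. However, their $H$ is diagonal, and their strongest local construction needs a system size for which all roots of a Krawtchouk polynomial avoid the integers. It says little about the Hamiltonians one expects to meet.

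Here we ask whether the phenomenon is typical. The obstacle is a basic problem of many-body physics. To first order in $\eta$, a query of length $t$ sees $V$ only through
\[
\int_0^t e^{isH}Ve^{-isH}\,ds .
\]
So $H$ hides $V$ when the time average of $V$ relaxes quickly, and this must happen in \emph{every} state, since a learner who knows $H$ can prepare any exceptional one. For interacting few-body Hamiltonians, useful upper bounds on relaxation times are scarce even for a single initial state~\cite{Wilming}. We give a short method for proving such bounds.

\subsection{Our Results}

Let $\calP$ be a set of $M$ non-identity Pauli strings on $n$ qubits, and write $h(a)=\sum_{P\in\calP}a_PP$. Two parameters govern our bounds:
\begin{equation}\label{eq:params}
g=\sqrt{M/n},\qquad \Delta=\max_{\norm{\psi}=1}\frac1M\sum_{P\in\calP}\langle\psi|P|\psi\rangle^2 .
\end{equation}
The first will be a relaxation rate. The second is the \emph{commutation index}~\cite{KGKB,ACKK}, which is $1$ for commuting terms and $1/M$ for anticommuting terms. Our instances are
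\begin{equation}\label{eq:instance}
H=H_0+h(J),\qquad V=h(G)/\sqrt M,
\end{equation}
where $H_0$ is any fixed Hamiltonian and $J,G$ are independent standard Gaussian vectors. The coefficient vector of $V$ has length about $1$, as it does for a single Pauli term.

\paragraph{An average-case lower bound for any set of terms.}

\begin{theorem}[informal, see Theorem~\ref{thm:lower}]\label{thm:intro-lower}
Let $0<\eta\le1$. With probability at least $1-2^{-n}$ over the instance~\eqref{eq:instance}, every learner that knows $H$ and $V$ and distinguishes $H$ from $H+\eta V$ satisfies
\[
mT=\Omega\Big(\frac{g}{n\eta^2}\Big)\qquad\text{or}\qquad T=\Omega\Big(\frac{1}{\eta\sqrt{n\Delta}}\Big).
\]
\end{theorem}

The learner may use quantum memory, intermediate measurements, adaptively chosen times, and controlled or backward evolution. Because $H_0$ is arbitrary, the bound holds after Gaussian smoothing of any Hamiltonian. It addresses the request in~\cite{CLS} for hard instances with general sets of terms and with fermionic terms.

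\paragraph{The SYK model.}
Now let $H_0=0$ and let $\calP$ consist of all products of $q$ out of $N=2n$ Majorana operators, for a fixed even $q\ge4$. This is the SYK model~\cite{SY,Kitaev,MS}. It has $g=\Theta(N^{(q-1)/2})$ and $\Delta=\Theta(N^{-q/2})$. In this case we determine the cost up to a factor $O(\sqrt N)$, whose exponent does not grow with $q$.

\begin{theorem}[informal, see Theorem~\ref{thm:tight}]
Let $0<\eta\le1$ and let $N$ be large. Suppose each query must last at least $\tau$, where $1\le g\tau\le cN^{q/2}$. For at least $90\%$ of SYK instances $(H,V)$, the optimal total evolution time $T^*$ for distinguishing $H$ from $H+\eta V$ satisfies
\[
\frac{\sqrt{g\tau}}{\eta\sqrt N}\;\lesssim\;T^*\;\lesssim\;\frac{\sqrt{g\tau}}{\eta}.
\]
\end{theorem}

Thus $T^*=O(1/\eta)$ at resolution $1/g$, while $N^{(q-3)/4}\lesssim\eta T^*\lesssim N^{(q-1)/4}$ at resolution $1$. In the second regime a typical parameter costs roughly the fourth root of the total number of parameters.

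\paragraph{Fast relaxation.}
To state the physical results we use $\sH=h(J)/g$. Its norm is of order $N$, and this is the usual SYK normalization up to a constant depending on $q$. Write $X(s)=e^{is\sH}Xe^{-is\sH}$, and let $\gamma_A$ be the Hermitian product of the Majorana operators indexed by $A$.

\begin{theorem}\label{thm:syk}
Fix an even $q\ge4$ and an integer $r\ge 1$, and let $N$ be large. The following hold for every $t>0$, with constants depending only on $q$ and $r$.
\begin{enumerate}[(i)]
\item For every state $\rho$ independent of $J$ and every set $A$ of size $r$,
\[
\frac1t\int_0^t\E\,\big|\tr\big(\rho\,\gamma_A(s)\big)\big|^2\,ds\;\lesssim\; t^{-\min(1,\,2r/q)}+\frac1N .
\]
\item Let $\rho_\beta$ be the Gibbs state of $\sH$, with $0\le\beta\le N^{(q-2)/4}$, and let
$C_1(s)=\frac1N\sum_a\tr\big(\rho_\beta^{1/2}\gamma_a(s)\rho_\beta^{1/2}\gamma_a\big)$.
For each $\delta\in(0,1)$, with probability at least $1-\delta$,
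\[
\int_0^t|C_1(s)|^q\,ds\;\lesssim\;\delta^{-2}\big(1+tN^{-q/2}\big).
\]
\item Let $\sH'$ be an independent copy of $\sH$. With probability at least $1-2^{-N/2}$,
\[
\Big\|\frac1t\int_0^t\sH'(s)\,ds\Big\|\;\lesssim\;N\big(t^{-1/2}+N^{-q/4}\big).
\]
\end{enumerate}
\end{theorem}

\noindent\textit{What the three statements say.}
The squared trace-norm distance of a subsystem from the maximally mixed state is at most the sum of $\langle\gamma_A\rangle^2$ over its nonempty monomials. So (i) says that a prescribed subsystem of bounded size forgets its initial state in constant time. It then stays nearly maximally mixed at most times, however long one waits. The square is taken before the disorder average, so this is a statement about individual samples. For $q=4$ and even observables the bound is $O(1/t+1/N)$.

Part (ii) excludes both freezing and persistent oscillation of the Green's function, down to polynomially low temperatures. For a typical sample, the times $s\le N^{q/2}$ with $|C_1(s)|\ge\epsilon$ have total length $O(\epsilon^{-q})$. Part (iii) concerns a random extensive observable, but it covers all initial states, including those chosen with knowledge of $\sH$ and $\sH'$.

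\medskip
\noindent\textit{What we do not prove.}
Our lower bound against general learners is for a random direction $V$, whereas~\cite{CLS} treats a single Pauli term. For a prescribed SYK coupling we prove only a Fisher information bound, for probes independent of the couplings (Corollary~\ref{cor:qfi}). Also, $k$-local qubit terms have constant $\Delta$ when $k$ is constant. For them, Theorem~\ref{thm:intro-lower} forces $n^{\Omega(k)}$ queries only on learners whose evolution time is close to optimal (Corollary~\ref{cor:qubits}).

\subsection{Our Techniques}

\paragraph{Relaxation from low degree.}
View $U=e^{-itH}$ as a function of the $M$ couplings. Its derivative in the coupling of $P$ is, up to a unitary, the time integral of $P$. The \emph{influence} of that coupling is therefore an integrated autocorrelation function. It equals $t^2$ if $P$ is conserved.

On the other hand, $\norm{h(J)}\lesssim\sqrt{Mn}$ for typical $J$, which suggests that $U$ behaves like a polynomial of degree $t\sqrt{Mn}$. Total influence is at most degree, so the average influence should be $O(t\sqrt{Mn}/M)=O(t/g)$. This is far below $t^2$ once $t\gg1/g$, so correlations must decay.

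This reasoning cannot be right as stated, because commuting terms never relax. The error lies in ignoring the upper tail of $\norm{h(J)}$. We account for it by evaluating $U$ at complex couplings, which computes an exponential moment of the Hermite degree exactly. The corrected degree is $O(t\sqrt{Mn}+M\Delta t^2)$.

\paragraph{From typical states to all states.}
Influences use the Frobenius norm, and the learning problem needs the operator norm. Converting between their squares costs a factor $2^n$. We pay this factor at complex couplings, where the quantities involved are already exponentially large. Since $\log\norm{U}$ is subharmonic and vanishes at real couplings, the maximum principle then bounds the derivative at real couplings. Only $\sqrt{\log 2^n}$ survives.

\paragraph{Excluding oscillations.}
An integrated correlation can be small through cancellation. In the SYK model, the averaged $q$-body correlation is a mixture of values of a Krawtchouk polynomial, and for even $q$ this polynomial is nearly nonnegative. There is thus almost no cancellation. The same representation transfers the bound from $q$-body observables to other degrees.

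\subsection{Related Work}

The last parameter problem, the learning tree model and the use of a hybrid argument in that model come from~\cite{CLS}. We also recall average-case spike-detection bounds being announced in its first arXiv version. They do not appear in the current version, which is the one we compare with. The closest conceptual precursor is due to Dutkiewicz, O'Brien and Schuster~\cite{DOS}. They showed that thermalization obstructs Heisenberg-limited learning without control, assuming the eigenstate thermalization hypothesis. We prove the relaxation that we use, and we allow control. Other recent work studies learning with a minimum query length~\cite{SLO}, evolution-time lower bounds with many unknown coefficients~\cite{ST}, and learning SYK Hamiltonians from Gibbs states~\cite{AACH}.

Fast equilibration is known for Hamiltonians with a Haar-random eigenbasis~\cite{Brandao,Cramer}, but these are not few-body. Real-time SYK thermalization has been studied through the large-$N$ equations, at large $q$, and numerically~\cite{EKSS,LK,BUPH}. Rigorous SYK results include agreement of quenched and annealed free energies~\cite{ACKK}, a local law~\cite{BC}, fast mixing at high temperature~\cite{CZZ}, and long-time thermalization in a nearly integrable variant~\cite{HH}. We know of no earlier proof of an $N$-independent relaxation time for the closed SYK dynamics that holds at finite $N$ and over all time horizons.

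The bound on the fermionic commutation index is due to Hastings and O'Donnell~\cite{HO} for $q=4$, and to Anschuetz, Chen, Kiani and King~\cite{ACKK} in general; see also Linz~\cite{Linz}. Its use as a Lipschitz constant also follows~\cite{ACKK}. The relation between influence and degree is standard~\cite{ODonnell}, as is the orthogonality of Hermite polynomials at complex arguments~\cite{vEM}. Our maximum principle argument is a form of Stein--Hirschman interpolation, used for matrices in~\cite{SBT}. The link between two-point functions and operator size appears in~\cite{QS}. Our contribution is the degree bound in the couplings and the deduction of relaxation and hardness from it.

\subsection{Outlook}

The main question left open is whether Theorem~\ref{thm:syk}(iii) has an analogue for a single Majorana monomial. That would be a strong form of eigenstate thermalization, and it would make each prescribed coupling hard to learn. It would also be interesting to close the gap of $\sqrt N$ in Theorem~\ref{thm:tight}. For qubits, the term involving $\Delta$ is necessary when $H_0$ is arbitrary, but we do not know whether it is necessary when $H_0=0$.

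\section{Preliminaries}

\paragraph{Notation.}
We write $\norm X$ for the operator norm, $\ntr=2^{-n}\tr$ for the normalized trace, and $\norm X_2^2=\ntr(X^\dagger X)$. Thus $\norm X^2\le2^n\norm X_2^2$. The notation $x\lesssim y$ means $x\le Cy$. Constants $c,C$ are absolute in statements about general $\calP$, and may depend on $q$ and $r$ in statements about the SYK model. With $g$ and $\Delta$ as in~\eqref{eq:params}, put
\[
\sigma(t)=\sqrt{|t|/g+\Delta t^2},\qquad U_t(a)=e^{-it(H_0+h(a))}.
\]
Note that $M\le4^n$ and $\Delta\ge1/M$. For real $x$, the pair
\[
J_x=J\cos x+G\sin x,\qquad G_x=-J\sin x+G\cos x
\]
has the same law as $(J,G)$.

\subsection{Access model and problem statement}

We use the learning trees of~\cite{CLS}, with signed times and controlled queries.

\begin{definition}[Learner]
A learner is a finite rooted tree together with an initial state on $n$ qubits and any number of ancillas. At an internal node $v$ it applies a unitary and evolves the $n$ qubits under the unknown Hamiltonian for a time $t_v\in\R$, possibly controlled by an ancilla. It then makes a general measurement, keeps the resulting state, and moves to the child given by the outcome. At a leaf it measures and answers. Its number of queries $m$ is the depth of the tree. Its total evolution time $T$ is the largest sum of $|t_v|$ along a path. It has resolution $\tau$ if all $|t_v|\ge\tau$.
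\end{definition}

\begin{definition}[Last parameter test]
A learner solves the last parameter test for $(H,V,\eta)$ if it identifies which of $H$ and $H+\eta V$ it is querying, with probability at least $2/3$ in each case. The learner may depend arbitrarily on $H$, $V$ and $\eta$.
\end{definition}

Estimating $b\in[0,1]$ from $H+bV$ to error less than $\eta/2$ solves this test, so our lower bounds apply to estimation as well.

\subsection{Majorana operators}

Let $\gamma_1,\dots,\gamma_N$ be pairwise anticommuting Pauli strings on $n=N/2$ qubits. For $A\subseteq[N]$, let $\gamma_A$ be the ordered product of the $\gamma_a$ with $a\in A$, multiplied by $i^{|A|(|A|-1)/2}$. These Hermitian matrices form an orthonormal basis, and
$\gamma_A\gamma_B=(-1)^{|A||B|-|A\cap B|}\gamma_B\gamma_A$.
The SYK model has $\calP=\{\gamma_S:|S|=q\}$ and $H_0=0$.

Each real orthogonal transformation of the $\gamma_a$ extends to an automorphism of the matrix algebra. It acts orthogonally on the real span of $\calP$, so it preserves the law of the SYK Hamiltonian.

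\begin{fact}[{\cite[Theorem II.1]{ACKK}}]\label{fact:index}
For fixed even $q$, the set $\{\gamma_S:|S|=q\}$ has $\Delta=\Theta(N^{-q/2})$.
\end{fact}

\subsection{Gaussian and Hermite analysis}

An $L$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies
\begin{equation}\label{eq:lip}
\E e^{\lambda\phi}\le\exp(\lambda\E\phi+\lambda^2L^2/2)\qquad(\lambda\in\R);
\end{equation}
see~\cite[Theorem 5.5]{BLM}. The standard bounds for matrix Gaussian series~\cite[Chapter 4]{Tropp} give
\begin{equation}\label{eq:normtail}
\Pr[\norm{h(J)}\ge u]\le2^{n+1}e^{-u^2/(2M)},\qquad \E\norm{h(J)}\le2\sqrt{Mn}=2M/g .
\end{equation}
By Cauchy--Schwarz, $\norm{h(a)}\le\sqrt{M\Delta}\,|a|$, where $|a|$ is the Euclidean length. Hence~\eqref{eq:lip} gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda\norm{h(J)}}\le\exp\big(2\lambda M/g+\lambda^2M\Delta/2\big)\qquad(\lambda\ge0).
\end{equation}

For a square-integrable matrix function $W(J)$, let $W^{=k}$ be the degree-$k$ part of its Hermite expansion. The \emph{degree variable} of $W$ is the random integer $K$ with
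\[
\Pr[K=k]=\E\|W^{=k}\|_2^2\big/\E\norm W_2^2 .
\]
We use two standard identities~\cite[Chapter 11]{ODonnell}, applied entrywise:
\begin{align}
\sum_{P\in\calP}\E\norm{\partial_PW}_2^2&=\E K\cdot\E\norm W_2^2,\label{eq:influence}\\
\E\,\ntr\big(W(J_x)^\dagger W(J_{x'})\big)&=\E\cos^K(x-x')\cdot\E\norm W_2^2.\label{eq:mehler}
\end{align}
Here $\partial_P=\partial/\partial J_P$. The left side of~\eqref{eq:influence} is the total influence.

\subsection{Matrix calculus}

Every square matrix satisfies $\norm{e^X}\le\exp(\norm{X+X^\dagger}/2)$. For Hermitian $X,Y$, the function $t\mapsto\norm{e^{-itX}-e^{-itY}}$ is even, subadditive, and at most $|t|\norm{X-Y}$. By Duhamel's formula,
\begin{equation}\label{eq:gamma}
\frac{d}{dx}U_t(J_x)=-iU_t(J_x)\,\Gamma_t(J_x,G_x),\qquad
\Gamma_t(J,G):=\int_0^tU_s(J)^\dagger h(G)U_s(J)\,ds .
\end{equation}

\section{Reducing hardness of learning to relaxation}

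\begin{theorem}\label{thm:lower}
Fix $\calP$, a Hermitian $H_0$ and $\eta\in(0,1]$, and draw $(H,V)$ as in~\eqref{eq:instance}. With probability at least $1-2^{-n}$, every learner that solves the last parameter test satisfies
\begin{equation}\label{eq:tradeoff}
\sqrt{mT/g}+\sqrt\Delta\,T\;\ge\;\frac{c}{\eta\sqrt n}.
\end{equation}
In particular, a learner of resolution $\tau$ needs
$T\gtrsim\min\big(\sqrt{g\tau},\Delta^{-1/2}\big)/(\eta\sqrt n)$.
\end{theorem}

\begin{corollary}\label{cor:qubits}
Let $\calP$ consist of all Pauli strings of weight exactly $k$, where $1\le k\le n$. On the event of Theorem~\ref{thm:lower}, every successful learner with $T\le c'(3/2)^{k/2}/(\eta\sqrt n)$ has
\[
m\gtrsim\frac{1}{n\eta}\sqrt{2^k\binom nk}.
\]
\end{corollary}

\begin{proof}
The squared Pauli expectations on any $k$ qubits sum to at most $2^k$, so $\Delta\le(2/3)^k$. With $c'=c/2$, the first term of~\eqref{eq:tradeoff} must be at least half of the right side. Now use $M=3^k\binom nk$.
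\end{proof}

For fixed $k$ this is $\Omega(n^{(k-2)/2}/\eta)$, the same exponent as the worst-case bound of~\cite{CLS}. The restriction on $T$ may be vacuous for small $k$, since even fast control needs time of order $1/(\eta\norm V)$.

The term involving $\Delta$ in~\eqref{eq:tradeoff} cannot be dropped. To see this, let $\psi$ attain the maximum in~\eqref{eq:params} and extend it to an orthonormal basis. The vectors of Pauli expectations of the basis states sum to zero. So some basis state $\psi'$ has an expectation vector at distance at least $\sqrt{M\Delta}$ from that of $\psi$. Take $H_0=\Lambda(|\psi\rangle\langle\psi|-|\psi'\rangle\langle\psi'|)$. As $\Lambda\to\infty$ both states become eigenvectors, and $\eta V$ shifts their energy difference by a Gaussian of variance at least $\eta^2\Delta$. One Ramsey experiment of length $O(1/(\eta\sqrt\Delta))$ then succeeds on most instances.

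\subsection{Proof of Theorem~\ref{thm:lower}}

The main input is the following relaxation bound, proved in Section~\ref{sec:degree}.

\begin{theorem}\label{thm:relax}
For every $\calP$, every Hermitian $H_0$ and all $t,u>0$,
\[
\Pr\big[\norm{\Gamma_t(J,G)}\ge u\big]\le2^{n+1}\exp\Big(-\frac{u^2}{8M\sigma(t)^2}\Big).
\]
\end{theorem}

The learner chooses its query times after seeing the instance, so we need a version that holds for all times at once.

\begin{lemma}\label{lem:uniform}
In the setting of Theorem~\ref{thm:lower}, with probability at least $1-2^{-n}$,
\[
d(t):=\norm{e^{-it(H+\eta V)}-e^{-itH}}\lesssim\eta\sqrt n\,\sigma(t)\qquad\text{for all }t\in\R .
\]
\end{lemma}

\begin{proof}
We may assume $t\ge0$. Put $b=\eta/\sqrt M$ and $z=\arctan b\le b$, so that $J+bG=\sqrt{1+b^2}\,J_z$. Then
\begin{equation}\label{eq:rescale}
\norm{e^{-it(H+\eta V)}-U_t(J_z)}\le\tfrac12tb^2\norm{h(J_z)} .
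\end{equation}
The entries of $J_z-J$ are independent centered Gaussians of variance at most $z^2$. By~\eqref{eq:normtail}, except with probability $2^{-n-1}$,
\[
\norm{h(J_z)}\lesssim\sqrt{Mn}\qquad\text{and}\qquad\norm{h(J_z-J)}\lesssim\eta\sqrt n .
\]
On this event~\eqref{eq:rescale} is $O(\eta^2t\sqrt{n/M})$, which is $O(\eta\sqrt n\,\sigma(t))$ because $\eta\le1$ and $\Delta\ge1/M$. It remains to bound $d'(t)=\norm{U_t(J_z)-U_t(J)}$. For $t\le1/g$, the same event gives $d'(t)\lesssim\eta\sqrt n\,t\le\eta\sqrt n\,\sigma(t)$.

By~\eqref{eq:gamma}, $d'(t)\le\int_0^z\norm{\Gamma_t(J_x,G_x)}\,dx$. Theorem~\ref{thm:relax} bounds the $L^n$ norm of the integrand by $O(\sqrt{nM}\,\sigma(t))$. By Minkowski's inequality,
\[
\big(\E\,d'(t)^n\big)^{1/n}\lesssim\eta\sqrt n\,\sigma(t).
\]
Let $t_j=2^j/g$ for $0\le j\le2n$. By Markov's inequality, $d'(t_j)\lesssim\eta\sqrt n\,\sigma(t_j)$ for all these $j$, except with probability $(2n+1)32^{-n}\le2^{-n-1}$.

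Write a general $t$ as an integer multiple of $t_{2n}$, plus a sum of distinct smaller $t_j$, plus a remainder below $t_0$, and use subadditivity of $d'$. Since $t_{2n}\ge1/(g\Delta)$, we have $\sigma(t_{2n})\le\sqrt{2\Delta}\,t_{2n}$. So the copies of $t_{2n}$ contribute $O(\eta\sqrt{n\Delta}\,t)$. The other pieces contribute $O(\eta\sqrt n\,\sigma(t))$, by the inequality $\sigma(s/2)\le\sigma(s)/\sqrt2$ and a geometric sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an instance satisfying Lemma~\ref{lem:uniform}. Let $\mathcal D_j$ be the law of the answer when the first $j$ queries use $H+\eta V$ and the rest use $H$. The runs defining $\mathcal D_{j-1}$ and $\mathcal D_j$ agree until the $j$-th query. That query is made at a random node $v_j$, distributed as in a run under $H+\eta V$, and it changes the state by at most $d(t_{v_j})$ in trace distance. Controlling the query does not alter this bound. Summing over $j$, with a zero term if the path has ended,
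\[
\frac13\le d_{\mathrm{tv}}(\mathcal D_0,\mathcal D_m)\le\E\sum_jd(t_{v_j})
\lesssim\eta\sqrt n\,\big(\sqrt{mT/g}+\sqrt\Delta\,T\big).
\]
The last step is Cauchy--Schwarz along each path. At resolution $\tau$ we also have $m\le T/\tau$.
\end{proof}

\section{Time evolution has low degree}\label{sec:degree}

We allow complex times, in order to treat Gibbs states later.

\begin{theorem}\label{thm:degree}
Let $W(J)=\exp\big(-(\beta/2+it)(H_0+h(J))\big)$, where $\beta,t\ge0$ and either $\beta=0$ or $H_0=0$. Let $K$ be its degree variable and put $D=4M\sigma(t+\beta)^2$. Then $\E\,3^K\le e^D$. Consequently $\E e^{\lambda K}\le e^{\lambda D}$ for $0\le\lambda\le1$, and
\begin{equation}\label{eq:avginf}
\frac1M\sum_{P\in\calP}\E\norm{\partial_PW}_2^2\le4\,\sigma(t+\beta)^2\;\E\norm W_2^2 .
\end{equation}
\end{theorem}

The proof uses a form of Parseval's identity at complex arguments.

\begin{lemma}\label{lem:parseval}
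For $W$ as above and $y\in\R$,
\[
\E\norm{W(J\cosh y+iG\sinh y)}_2^2=\E(\cosh2y)^K\cdot\E\norm{W(J)}_2^2 .
\]
\end{lemma}

\begin{proof}
A coordinate $\xi$ of $J\cosh y+iG\sinh y$ has $\E\xi^2=1$ and $\E|\xi|^2=\cosh2y$. So for real $\lambda,\mu$,
\[
\E\big[e^{\lambda\xi-\lambda^2/2}\,e^{\mu\bar\xi-\mu^2/2}\big]=e^{\lambda\mu\cosh2y}.
\]
Comparing coefficients shows that the normalized Hermite polynomials remain orthogonal at $\xi$, and that the one of degree $k$ has squared norm $(\cosh2y)^k$. The coordinates are independent, so the lemma holds for polynomials.

The partial sums of the exponential series for $W(a)$ are polynomials dominated by $Be^{B|a|}$, for some finite $B$. They therefore converge to $W$ in $L^2$ at both the real and the complex argument. By the polynomial case they are Cauchy in the norm that gives degree $k$ the weight $(\cosh2y)^k\ge1$. Their limit in that norm must be $W$, and the identity passes to the limit.
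\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Take $\sinh y=1$, so that $\cosh y=\sqrt2$ and $\cosh2y=3$. In both allowed cases, the exponent of $W(\sqrt2J+iG)$ has Hermitian part $h(tG-\beta J/\sqrt2)$. This has the law of $s\,h(J)$ with $s=\sqrt{t^2+\beta^2/2}\le t+\beta$. By~\eqref{eq:mgf},
\[
\E\big\|W(\sqrt2J+iG)\big\|_2^2\le\E e^{2s\norm{h(J)}}\le\exp\big(4Ms/g+2M\Delta s^2\big)\le e^D .
\]
Also $\norm{W(J)}_2^2\ge1$. This is clear if $\beta=0$, and if $H_0=0$ then $\ntr\,e^{-\beta h(J)}\ge1$ because $h(J)$ is traceless. Lemma~\ref{lem:parseval} now gives $\E\,3^K\le e^D$. By Jensen's inequality, $\E e^{\lambda K}\le e^{\lambda D}$ for $0\le\lambda\le1$, and $\E K\le D$. Finally, \eqref{eq:avginf} follows from~\eqref{eq:influence}.
\end{proof}

\subsection{From degree to operator norm: proof of Theorem~\ref{thm:relax}}

\begin{lemma}\label{lem:strip}
Let $f$ be an entire, $2\pi$-periodic function with values in the invertible matrices. Suppose that $f$ is unitary on $\R$, and write $f'(0)=-if(0)\Gamma$. For $y>0$, let $p_y$ be the probability density $p_y(x)=\frac{\pi}{4y}\cosh^{-2}\big(\frac{\pi x}{2y}\big)$. Then
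\[
e^{2y\lambda_{\max}(\Gamma)}\le\int_\R p_y(x)\norm{f(x+iy)}^2\,dx .
\]
\end{lemma}

\begin{proof}
The function $\phi=\log\norm f$ is subharmonic, is continuous and bounded on the strip $0\le\operatorname{Im}z\le y$, and vanishes on $\R$. The Poisson formula for the strip gives, for $0<\epsilon<y$,
\[
\phi(i\epsilon)\le\int_\R\frac{\sin(\pi\epsilon/y)}{2y\,\big(\cosh(\pi x/y)+\cos(\pi\epsilon/y)\big)}\,\phi(x+iy)\,dx .
\]
The matrix $\Gamma$ is Hermitian and $f(i\epsilon)=f(0)(I+\epsilon\Gamma)+O(\epsilon^2)$. Hence $\phi(i\epsilon)=\epsilon\lambda_{\max}(\Gamma)+O(\epsilon^2)$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$y\lambda_{\max}(\Gamma)\le\int p_y(x)\phi(x+iy)\,dx$.
The lemma follows from Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
Put $\Gamma=\Gamma_t(J,G)$ and $D=4M\sigma(t)^2$. We claim that
\begin{equation}\label{eq:subgauss}
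\E e^{2y\lambda_{\max}(\Gamma)}\le2^ne^{2y^2D}\qquad\text{for all }y>0 .
\end{equation}
Suppose first that $2y^2\le1$. Apply Lemma~\ref{lem:strip} to $f(z)=U_t(J\cos z+G\sin z)$. The law of
$f(x+iy)=U_t(J_x\cosh y+iG_x\sinh y)$
does not depend on $x$. Using Lemma~\ref{lem:parseval}, the inequality $\cosh2y\le e^{2y^2}$ and Theorem~\ref{thm:degree},
\[
\E e^{2y\lambda_{\max}(\Gamma)}\le2^n\,\E\norm{f(iy)}_2^2=2^n\,\E(\cosh2y)^K\le2^ne^{2y^2D}.
\]
If $2y^2>1$, use $\norm\Gamma\le t\norm{h(G)}$ instead. By~\eqref{eq:mgf}, the left side of~\eqref{eq:subgauss} is then at most $\exp(4yMt/g+2y^2M\Delta t^2)\le e^{2y^2D}$. This proves the claim.

Markov's inequality with $2y=u/D$ gives $\Pr[\lambda_{\max}(\Gamma)\ge u]\le2^ne^{-u^2/(2D)}$. Replacing $G$ by $-G$ handles the smallest eigenvalue.
\end{proof}

\section{Relaxation in the SYK model}\label{sec:syk}

This section proves Theorem~\ref{thm:syk}. Times and temperatures refer to $\sH=h(J)/g$ unless stated otherwise.

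Part (iii) is now immediate. With $\sH'=h(G)/g$, the time average in question is $\Gamma_{t/g}(J,G)/t$. By Theorem~\ref{thm:relax}, with probability at least $1-2^{-n}$ its norm is
\[
O\big(\sqrt{nM}\,\sigma(t/g)/t\big)=O\big(n\sqrt{1/t+\Delta}\big),
\]
and Fact~\ref{fact:index} bounds $\Delta$.

\subsection{Decay of thermal correlations}

Let $W_s=e^{-(\beta/2+is)\sH}$ and $Z=\ntr\,e^{-\beta\sH}=\norm{W_s}_2^2$. The averaged $r$-body correlation function is
\[
C_r(s)=\binom Nr^{-1}\sum_{|A|=r}\tr\big(\rho_\beta^{1/2}\gamma_A(s)\rho_\beta^{1/2}\gamma_A\big)
=\frac{\ntr\big(W_s^\dagger\,\Phi_r(W_s)\big)}{Z},
\]
where $\Phi_r(X)=\binom Nr^{-1}\sum_{|A|=r}\gamma_AX\gamma_A$.

Expand $W_s$ in the basis $\gamma_S$. Only even sets $S$ occur. Let $w_j(s)$ be the fraction of $\norm{W_s}_2^2$ carried by sets of size $j$, and put $x_j=1-2j/N$. For even $|S|=j$ we have $\Phi_r(\gamma_S)=\kappa_r(j)\gamma_S$, where $\kappa_r(j)$ is the average of $(-1)^{|A\cap S|}$ over $|A|=r$. This is a normalized Krawtchouk polynomial. Therefore
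\[
C_r(s)=\sum_jw_j(s)\,\kappa_r(j).
\]
We will control all these functions through the nonnegative quantity $F(s)=\sum_jw_j(s)\,x_j^q$.

\begin{lemma}\label{lem:kraw}
For large $N$, we have $|\kappa_r(j)|\lesssim|x_j|^r+N^{-r/2}$ and $\kappa_q(j)\ge x_j^q/2-CN^{-q/2}$. In particular,
\begin{equation}\label{eq:positive}
C_q(s)\ge F(s)/2-CN^{-q/2}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\kappa_0=1$, $\kappa_1=x_j$, and the recurrence
\[
x_j\,\kappa_r(j)=(1-r/N)\,\kappa_{r+1}(j)+(r/N)\,\kappa_{r-1}(j),
\]
which records whether a random index falls outside or inside $A$. By induction,
$\kappa_r(j)=\sum_{0\le l\le r/2}a_{r,l}\,N^{-l}x_j^{r-2l}$
with $a_{r,0}\ge1$ and $|a_{r,l}|\lesssim1$. By Young's inequality, the terms with $l\ge1$ have total absolute value at most $|x_j|^r/2+CN^{-r/2}$. Both bounds follow, since $q$ is even.
\end{proof}

\begin{lemma}\label{lem:F}
For all $\beta\ge0$ and $t>0$,
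\[
\E\Big[Z\int_0^tF(s)\,ds\Big]\lesssim\big(1+(t+\beta)N^{-q/2}\big)\,\E Z .
\]
\end{lemma}

\begin{proof}
Let $\zeta=\beta/2+it$, and let $|k\rangle$ be eigenvectors of $\sH$ with eigenvalues $E_k$. By Duhamel's formula,
\[
\langle k|\partial_SW_t|l\rangle=\frac{\langle k|\gamma_S|l\rangle}{g}\cdot\frac{e^{-\zeta E_k}-e^{-\zeta E_l}}{\omega},\qquad\omega=E_k-E_l,
\]
with the limiting value at $\omega=0$. The AM--GM inequality gives
\[
\frac{|e^{-\zeta E_k}-e^{-\zeta E_l}|^2}{\omega^2}
\ge e^{-\beta(E_k+E_l)/2}\,\frac{2-2\cos\omega t}{\omega^2}
=2e^{-\beta(E_k+E_l)/2}\int_0^t(t-s)\cos(\omega s)\,ds .
\]
Summing over $k$, $l$ and $S$, we obtain
\begin{equation}\label{eq:infcorr}
\frac{g^2}{M}\sum_{|S|=q}\norm{\partial_SW_t}_2^2\ge2Z\int_0^t(t-s)\,C_q(s)\,ds,
\end{equation}
with equality when $\beta=0$.

Apply~\eqref{eq:avginf} with $t/g$ and $\beta/g$ in place of $t$ and $\beta$. It bounds the expectation of the left side of~\eqref{eq:infcorr} by $4(u+\Delta u^2)\,\E Z$, where $u=t+\beta$. By~\eqref{eq:positive} and Fact~\ref{fact:index},
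\[
\E\Big[Z\int_0^t(t-s)F(s)\,ds\Big]\lesssim\big(u+N^{-q/2}u^2\big)\,\E Z .
\]
Now use this bound with $2t+\beta$ in place of $t$. This doubles $u$, and the weight $2t+\beta-s$ is at least $t+\beta$ on $[0,t]$. Since $F\ge0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syk}(ii)]
We have $\partial_S\log Z=-(\beta/g)\tr(\rho_\beta\gamma_S)$. So $\log Z$ is Lipschitz with constant $\beta\sqrt{n\Delta}$, which is $O(1)$ for $\beta\le N^{(q-2)/4}$. By~\eqref{eq:lip}, $\E Z\cdot\E Z^{-1}\lesssim1$. Cauchy--Schwarz and Lemma~\ref{lem:F} give
\[
\Big(\E\sqrt{\textstyle\int_0^tF}\Big)^2\le\E\Big[Z\int_0^tF\Big]\cdot\E Z^{-1}\lesssim1+tN^{-q/2}.
\]
Finally, $|C_1(s)|^q=|\sum_jw_j(s)x_j|^q\le F(s)$ by Jensen's inequality. Markov's inequality completes the proof.
\end{proof}

\subsection{Thermalization of a prescribed subsystem}

From now on $\beta=0$, so that $Z=1$ and $W_s$ is unitary.

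\begin{lemma}\label{lem:state}
Let $\alpha=\min(1,2r/q)$. For every fixed state $\rho$, every set $A$ of size $r$ and every time $s$,
\[
\E\,\big|\tr\big(\rho\,\gamma_A(s)\big)\big|^2\lesssim\E F(s)^\alpha+1/N .
\]
\end{lemma}

\begin{proof}
The numbers $c(A,S)=\ntr(\gamma_A(s)\gamma_S)$, indexed by pairs of subsets of $[N]$, form a real orthogonal matrix. The symmetry $\gamma_a\mapsto-\gamma_a$, with $a$ in exactly one of $S$ and $S'$, shows that $\E[c(A,S)c(A,S')]=0$ for $S\ne S'$. Hence
\begin{equation}\label{eq:diag}
\E\,\big|\tr\big(\rho\,\gamma_A(s)\big)\big|^2=\sum_S\E\big[c(A,S)^2\big]\,\tr(\rho\gamma_S)^2 .
\end{equation}
Write $A^c=[N]\setminus A$. We split the sum into three parts.

\medskip
\noindent\textbf{Sets containing some but not all of $A^c$.}
Group these by $S\cap A$ and by $j=|S\setminus A|$. Permutations of $A^c$ act transitively on each group, so $\E\,c(A,S)^2$ is constant there. Two monomials that differ by exchanging one index anticommute. Fixing $j-1$ indices of $A^c$ and varying the last gives $N-r-j+1$ pairwise anticommuting members of the group. Fixing $j+1$ indices and omitting one gives $j+1$ of them. One of these families has at least $(N-r)/2$ members.

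The squared expectations of anticommuting Pauli strings sum to at most $1$. Averaging this over permutations shows that $\tr(\rho\gamma_S)^2$ has mean at most $2/(N-r)$ on each group. Since $\sum_Sc(A,S)^2=1$, this part of~\eqref{eq:diag} is at most $2/(N-r)$.

\medskip
\noindent\textbf{The remaining sets, other than $A$ and $A^c$.}
There are at most $2^{r+1}$ of them. For each such $S$ there is an $a\in A$ such that $S$ contains either all or none of $A^c\cup\{a\}$. Swapping $a$ with an element of $A^c$ fixes $S$ and moves $A$ to one of $N-r$ different sets. Column $S$ of the matrix $c$ has unit length, so $\E\,c(A,S)^2\le1/(N-r)$.

\medskip
\noindent\textbf{The sets $A$ and $A^c$.}
Let $\Pi$ be $I$ or $\gamma_{[N]}$. For sets $B,B'$ of size $r$, put $\varphi_{BB'}=\ntr(\gamma_B(s)\gamma_{B'}\Pi)$. Its modulus is $|c(B,B')|$ or $|c(B,B'^c)|$, according to the choice of $\Pi$. It suffices to bound $\E|\varphi_{AA}|^2$ for both choices.

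Suppose $B'$ arises from $B$ by replacing $a$ with $a'$. The $N-r$ choices of $a'$ are equivalent under permutations, and row $B$ has unit length. So $\E|\varphi_{BB'}|^2\le1/(N-r)$, and likewise for $\varphi_{B'B}$. A rotation by $\pi/4$ in the $(a,a')$ plane fixes $\Pi$. For some sign $\epsilon$, it maps $\gamma_B$ to $(\gamma_B+\epsilon\gamma_{B'})/\sqrt2$ and $\gamma_{B'}$ to $(\gamma_{B'}-\epsilon\gamma_B)/\sqrt2$. Thus $\varphi_{BB'}$ has the same law as
\[
\tfrac12\big(\varphi_{BB'}-\varphi_{B'B}+\epsilon\,(\varphi_{B'B'}-\varphi_{BB})\big).
\]
It follows that $\varphi_{BB}-\varphi_{B'B'}$ has $L^2$ norm at most $4/\sqrt{N-r}$.

Any two sets of size $r$ are joined by at most $r$ exchanges. So $\varphi_{AA}$ is within $O(N^{-1/2})$ in $L^2$ of the average of $\varphi_{BB}$ over all $B$. That average is $\ntr(W_s^\dagger\Phi_r(W_s)\Pi)$. By Cauchy--Schwarz and Lemma~\ref{lem:kraw}, its squared modulus is at most
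\[
\norm{\Phi_r(W_s)}_2^2=\sum_jw_j(s)\,\kappa_r(j)^2\lesssim\sum_jw_j(s)\,x_j^{2r}+N^{-r}\le F(s)^\alpha+N^{-r}.
\]
The last step uses Jensen's inequality if $2r\le q$, and $|x_j|\le1$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:syk}(i)]
By concavity and Lemma~\ref{lem:F},
\[
\frac1t\int_0^t\E F(s)^\alpha\,ds\lesssim\big(1/t+N^{-q/2}\big)^\alpha\le t^{-\alpha}+1/N,
\]
because $\alpha q/2\ge1$. Now average Lemma~\ref{lem:state} over $s\in[0,t]$.
\end{proof}

The same symmetries give a bound for a prescribed coupling. We state it in the time units of the learning problem.

\begin{corollary}\label{cor:qfi}
Fix a set $S$ of size $q$ and a probe state independent of $J$, possibly entangled with ancillas. After evolution under $h(J)$ for time $t$, its expected quantum Fisher information about $J_S$ is at most $16(t/g+\Delta t^2)$.
\end{corollary}

\begin{proof}
Write $\partial_SU_t=-iU_t\Gamma_S$. The Fisher information is at most $4\langle\Gamma_S^2\rangle$, where the expectation is in the probe state. The matrix $\E\,\Gamma_S^2$ is invariant under every sign change $\gamma_a\mapsto-\gamma_a$, so it equals $\E\norm{\partial_SU_t}_2^2\cdot I$. By permutation symmetry this does not depend on $S$. Now apply~\eqref{eq:avginf}.
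\end{proof}

\section{A nearly matching learner}

\begin{theorem}\label{thm:tight}
Fix an even $q\ge4$. There are $c,C>0$ such that the following holds for all large $N$, all $\eta\in(0,1]$ and all $\tau$ with $1\le g\tau\le cN^{q/2}$. Draw an SYK instance $(H,V)$ as in~\eqref{eq:instance}. Let $T^*$ be the infimum of the total evolution time over learners of resolution $\tau$ that solve the last parameter test. With probability at least $0.9$,
\[
\frac{c\sqrt{g\tau}}{\eta\sqrt N}\le T^*\le\frac{C\sqrt{g\tau}}{\eta}.
\]
The upper bound uses only forward, uncontrolled queries.
\end{theorem}

As in~\cite{CLS}, operations between queries are free. We do not claim that the learner below is computationally efficient.

\begin{proof}
In this range $\Delta\lesssim1/(g\tau)$, so the lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, put
\[
Y=e^{i\tau H}e^{-i\tau(H+\eta V)},\qquad\epsilon=\eta\sqrt{\tau/g}.
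\]
We show that $Y$ has two eigenvalues at distance $\Omega(\epsilon)$. Let $\Gamma=\Gamma_\tau(J,G)$ and $z=\arctan(\eta/\sqrt M)$, and write $Y=I-iz\Gamma+\mathcal E$.

\medskip
\noindent\textbf{The linear term is large.}
With probability $1-o(1)$ we have $|J|^2\le2M$. Each term anticommutes with at most a $q^2/N$ fraction of the terms. So the average of $\norm{[\sH,\gamma_S]}_2^2$ over $|S|=q$ is at most $4q^2|J|^2/(Ng^2)\le4q^2$. At $\beta=0$ this gives $C_q(s)\ge1-2q^2s^2$, which is at least $1/2$ for $s\le1/(2q)$. At all other times, $C_q(s)\ge-CN^{-q/2}$ by~\eqref{eq:positive}. With $t=g\tau$, the equality case of~\eqref{eq:infcorr} gives
\[
\E_G\norm\Gamma_2^2=\frac{2M}{g^2}\int_0^t(t-s)\,C_q(s)\,ds
\ge\frac M{g^2}\Big(\frac t{4q}-CN^{-q/2}t^2\Big)\ge\frac{M\tau}{8qg},
\]
provided $c$ is small enough.

A nonnegative quadratic form $Q$ in standard Gaussians satisfies $\E e^{-\lambda Q}\le(1+2\lambda\E Q)^{-1/2}$. Taking $\lambda=1/(2\delta\E Q)$ gives $\Pr[Q\le\delta\E Q]\le\sqrt{e\delta}$. Apply this to $Q=\norm\Gamma_2^2$, for fixed $J$. We obtain $z\norm\Gamma_2\gtrsim\epsilon$ with probability at least $0.97-o(1)$.

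\medskip
\noindent\textbf{The remainder is small.}
Let $f(x)=U_\tau(J_x)$, let $K$ be the degree variable of $U_\tau$, and let $D=4M\sigma(\tau)^2$. Here $1\le D\lesssim M\tau/g$. Theorem~\ref{thm:degree} gives $\Pr[K\ge D+u]\le e^{-u}$. Differentiating~\eqref{eq:mehler} twice in each variable therefore yields
\[
\E\norm{f''(x)}_2^2=\E(3K^2-2K)\lesssim D^2 .
\]
By Taylor's theorem, \eqref{eq:rescale} and~\eqref{eq:normtail},
\[
\E\norm{\mathcal E}_2\lesssim z^2D+\eta^2\tau/g\lesssim\epsilon^2 .
\]
So $\norm{\mathcal E}_2\lesssim\epsilon^2$ with probability at least $0.97$.

\medskip
\noindent\textbf{The test.}
We have $\epsilon^2\lesssim N^{1-q/2}=o(1)$, and $\Gamma$ is traceless. On the events above, the traceless part of $Y$ therefore has $\norm{\cdot}_2$ norm $\Omega(\epsilon)$. Its squared norm is half the mean squared distance between two independently chosen eigenvalues of $Y$. Hence two eigenvalues are separated by an angle $\theta\in(0,\pi]$ with $\theta\gtrsim\epsilon$.

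Prepare the equal superposition of the corresponding eigenvectors. Make $\ell=\lceil\pi/(2\theta)\rceil$ queries of length $\tau$, following each with the known unitary $e^{i\tau H}$. Then measure the projector onto the initial state. Under $H$ the state is unchanged. Under $H+\eta V$ it is found to have changed with probability $\sin^2(\ell\theta/2)\ge1/2$. Two repetitions solve the test, in total time $2\ell\tau\lesssim\tau/\epsilon=\sqrt{g\tau}/\eta$.
\end{proof}

\end{document}
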